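\documentclass[pra,10pt,aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\pfend}{\hfill$\square$\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\ev}[2]{\langle#1|#2|#1\rangle}
\newcommand{\bu}{\mathsf{b}}

\begin{document}

\title{Efficient tomography of gapped spin chains from constant-size marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The unique ground state of a local Hamiltonian is determined by its local reduced density matrices. Cramer \emph{et al.} based a tomography scheme for spin chains on this fact, but the step that turns local data into a global state was a heuristic. Here we give a deterministic polynomial-time algorithm for that step. It applies to the unique ground state of every chain of $N$ qudits with interactions of fixed range $k$ and a constant spectral gap. Its input consists of noisy reductions to $k$ adjacent sites, and its output is a matrix product state with fidelity at least $1-\epsilon$. The Hamiltonian is unknown and need not be identifiable from the data. No injectivity, invertibility or frustration-freeness is assumed. For qubits, $3^k$ fixed Pauli settings and $O(N^2(\epsilon^{-2}+\ln^2N))$ copies suffice. The main tool is a way of reducing the error of an approximate ground state without access to the Hamiltonian.
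\end{abstract}

\maketitle

\section{Introduction}

Tomography of a many-body system is practical only if both the experiment and the analysis of its data scale well. Cramer \emph{et al.}~\cite{Cramer} proposed two schemes for chains described by matrix product states (MPS). The first applies unitaries to blocks of sites. It has since been sharpened and extended to agnostic learning and to other networks~\cite{Bakshi,Caro,Cedillo}, with algorithms that still act coherently on many sites. The second scheme measures only the reductions to a few adjacent sites, and it has been carried out with trapped ions~\cite{Lanyon}. It fits an MPS to these reductions and then uses a gapped local Hamiltonian as a witness for the fidelity. The witness bound is rigorous. The fit uses a variant of singular value thresholding for which Ref.~\cite{Cramer} gives numerical evidence but no proof of convergence.

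This leaves a basic question. If a gapped local witness exists, can the state be found efficiently from the local data? The data are known to determine the state robustly~\cite{CramerPlenio,SwingleKim,YuWei,YuShi}, but those arguments give no efficient algorithm. Efficient reconstructions are known when the measured windows satisfy an invertibility condition~\cite{Baumgratz} or are long enough for approximate conditional independence~\cite{Kim,Alhambra}. A gap does not give either property on windows whose length is the interaction range. Windows of length proportional to $\ln N$ can be used instead, but then the number of shots is a polynomial whose degree grows with the correlation length. Dynamic programming over MPS tensors~\cite{SchuchCirac,AAI} takes time exponential in the bond dimension, and so leads only to subexponential time with the entanglement bounds of Ref.~\cite{AKLV}.

The closest algorithmic result is that of Landau, Vazirani and Vidick~\cite{LVV}, who compute the ground state of a \emph{given} gapped chain in polynomial time. Their algorithm reduces its error by applying a function of the Hamiltonian. In tomography the Hamiltonian is not given. It cannot in general be learned first, since many Hamiltonians can share a ground state, and methods for recovering it need additional correlations and a nondegeneracy condition~\cite{QiRanard}.

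In this work we answer the question affirmatively for every chain with a constant gap. To our knowledge this is the first polynomial-time reconstruction from constant-size marginals that assumes only a unique gapped ground state. From Ref.~\cite{LVV} we take the idea of a sweep that enumerates boundary conditions and solves a convex program for each. The new ingredient is the error reduction. From a rough approximation we build a subspace of polynomial dimension in which the data can be fitted much more accurately. From any such fit we then extract a better approximation.

\section{Results}

\subsection{Reconstruction from local data}

Consider $N$ qudits of dimension $d$ on a line. Window $i$ consists of the sites $i,\dots,i+k-1$, where $2\le k\le N$. For a state $\sigma$ we write $\sigma_i$ for its reduction to window $i$, and $\sigma_Y$ for its reduction to a set $Y$ of sites. Let
\begin{equation}
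H=\sum_{i=1}^{N-k+1}h_i,\qquad \|h_i\|\le1,
\end{equation}
with $h_i$ acting on window $i$. We assume that $H$ has a unique ground state $\rho=\proj{\psi}$, of energy $E_0$, and a gap of at least $\gamma\in(0,1]$. The data are Hermitian matrices $\mu_i$, with total error
\begin{equation}
\nu=\sum_i\|\mu_i-\rho_i\|_1 .
\end{equation}

\begin{theorem}\label{thm}
For all $d,k,\gamma$ there are a constant $c>0$ and a deterministic classical algorithm with the following properties. Given only $\epsilon\in(0,1/2]$ and the matrices $\mu_i$, it runs in time $\mathrm{poly}(N,1/\epsilon)$ and returns an MPS $\ket\phi$. If
\begin{equation}\label{promise}
\nu\le\min\left\{\frac{\gamma\epsilon}{24},\ \frac{c}{\ln(N/\epsilon)}\right\},
\end{equation}
then $|\langle\phi|\psi\rangle|^2\ge1-\epsilon$.
\end{theorem}

For comparison, the witness bound of Ref.~\cite{Cramer} says that every state $\sigma$ obeys
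\begin{equation}\label{witness}
1-\ev{\psi}{\sigma}\le\frac{\tr[H\sigma]-E_0}{\gamma}\le\frac1\gamma\sum_i\|\sigma_i-\rho_i\|_1 .
\end{equation}
An exhaustive search for the best fit would thus be guaranteed to succeed for $\nu\le\gamma\epsilon/2$. Theorem~\ref{thm} tolerates the same noise, up to a numerical factor, once $\epsilon$ is below a constant times $1/\ln N$. It covers the injective MPS of Ref.~\cite{Cramer} whose parent Hamiltonians have constant range and gap. It also covers frustrated chains whose ground states are not MPS of any fixed bond dimension.

\begin{corollary}
For $p\in(0,1/2]$, the state $\ket\psi$ can be learned to fidelity $1-\epsilon$, with probability at least $1-p$ and in polynomial time, from $O\big(N^2(\epsilon^{-2}+\ln^2N)\ln(1/p)\big)$ copies. Every site of every copy is measured separately and nonadaptively. For qubits, $3^k$ Pauli settings suffice.
\end{corollary}

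\pf Measure each site of $M$ copies with a fixed informationally complete measurement, and obtain $\mu_i$ by linear inversion. For qubits one may instead cycle through the Pauli settings of period $k$. The expectation of $\nu$ is $O(N/\sqrt M)$, and changing the outcomes of one copy changes $\nu$ by $O(N/M)$. McDiarmid's inequality and $\ln(N/\epsilon)\le\ln N+1/\epsilon$ give Eq.~(\ref{promise}) for the stated $M$.\pfend

The gap enters this number of copies only through the prefactor.

\subsection{Frames}

We divide the chain into consecutive \emph{cells} $A_1,\dots,A_m$ of $2\ell$ sites each, where $\ell=O(\ln(N/\epsilon))$. The last cell absorbs the remainder and has fewer than $4\ell$ sites. The \emph{seam} $B_j$ consists of the last $\ell$ sites of $A_j$ and the first $\ell$ sites of $A_{j+1}$. We put $B_0=B_m=\emptyset$ and $D_j=B_{j-1}\cup A_j\cup B_j$. The cells exist only in the computation. Nothing larger than a window is measured.

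As shown in the Methods, $\ket\psi$ is very close to a state
\begin{equation}\label{twolayer}
\ket{\tilde\psi}=U\,\ket{\omega_1}\otimes\cdots\otimes\ket{\omega_m},\qquad U=U_1\otimes\cdots\otimes U_{m-1},
\end{equation}
where $\omega_j$ is a unit vector on $A_j$ and $U_j$ is a unitary on $B_j$. It is convenient to give every site a \emph{mirror} qudit and to aim for
\[
\ket\Psi=\ket{\tilde\psi}\otimes\ket{\tilde\psi^*},
\]
where the star denotes complex conjugation. This lets us replace a mixed reduction by its canonical purification. On the doubled chain, reductions such as $\sigma_i$ always refer to the physical qudits unless we say otherwise.

A \emph{frame} $F$ of length $t\le m$ is a guess for the first $t$ pieces of $\Psi$. It consists of unitaries $W_1,\dots,W_t$ on the doubled seams and unit vectors $\Omega_1,\dots,\Omega_t$ on the doubled cells, with $W_m=1$ if $t=m$. With $W=\bigotimes_jW_j$, define
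\begin{equation}
Q_j=W\big(1-\proj{\Omega_j}\big)W^\dagger,\qquad Q=\sum_{j\le t}Q_j .
\end{equation}
The $Q_j$ are commuting projectors, and $Q_j$ acts on the doubled $D_j$. The operator $Q$ counts the \emph{excited} cells. The \emph{defect} of $F$ is $\ev{\Psi}{Q}$.

Let $\Pi_s$ be the projector onto $Q\le s$, and let $\Lambda_t=A_1\cup\dots\cup A_{\min\{t+4,m\}}$. The \emph{search space} $S(F)$ is the range of $\Pi_K$ in the Hilbert space of the doubled $\Lambda_t$. Here $K$ is a constant, so $S(F)$ has polynomial dimension.

Frames have two useful properties. If $F$ has small defect $\delta$, then some mixed state on $S(F)$ reproduces the local data with total error of order $\delta^3$, in addition to the noise. Conversely, a state on any search space that has infidelity $w$ yields a new frame with defect $O(\sqrt w)$. Together with Eq.~(\ref{witness}), these give an iteration $\delta\mapsto O(\delta^{3/2})$ that never uses $H$.

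\subsection{The scheme}

The parameters $\lambda,\theta,\zeta$ below are fixed in the Methods. All minimizations are carried out to additive accuracy $\zeta/2$.

\emph{(i) Sweep.} Attach to $\Lambda_t$ a register of dimension $q=\lfloor1/\lambda\rfloor+1$, which stands for the rest of the chain. Write $\sigma_\partial$ for the reduction of $\sigma$ to this register and the last $k-1$ physical sites of $\Lambda_t$. Let $\mathcal N$ be a set of Hermitian matrices that contains a point within trace norm $\lambda\theta$ of every possible $\sigma_\partial$. The list $\mathcal L_0$ contains only the empty frame. For $t=0,\dots,m-5$ and each $X\in\mathcal N$, minimize
\begin{equation}\label{fX}
f_X(\sigma)=\sum_{i\subset\Lambda_t}\|\sigma_i-\mu_i\|_1+\lambda^{-1}\|\sigma_\partial-X\|_1
\end{equation}
over $F\in\mathcal L_t$ and states $\sigma$ on $S(F)\otimes\mathbb C^q$. The sum runs over the windows contained in $\Lambda_t$. Extract a frame of length $t+1$ from the best $\sigma$ by Lemma~\ref{extract}, and add it to $\mathcal L_{t+1}$.

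\emph{(ii) Refinement.} Start from $\mathcal L=\mathcal L_{m-4}$, whose search spaces cover the whole chain. Minimize
\begin{equation}
f(\sigma)=\sum_i\|\sigma_i-\mu_i\|_1
\end{equation}
over $F\in\mathcal L$ and states $\sigma$ on $S(F)$. Replace $\mathcal L$ by the single frame of length $m$ extracted from the best $\sigma$. Do this $\lceil\log_2(1/\zeta)\rceil+1$ times.

\emph{(iii) Output.} Round the last $\sigma$ to a pure MPS on the physical sites, as described in the Methods.

\subsection{An illustrative example}

Product states already show why the fit must range over mixed states. Let $\ket\psi=(\sqrt{1-p}\,\ket0+\sqrt p\,\ket1)^{\otimes N}$ with $p=\delta/N$, and take $\ket{0\cdots0}$ as the guess. Discarding the components with more than $K$ flipped spins costs only $O(\delta^{K+1})$ in fidelity. However, it lowers each $\langle\sigma^x_j\rangle$ by about $\sqrt p\,\delta^K/K!$. The total misfit grows like $\sqrt N$, so the truncated state is a poor fit to the data.

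Now let $\ket{\mathrm W}$ be the uniform superposition of single flips. The state $(\ket{0\cdots0}+\ket{\mathrm W})/\sqrt2$ has $\langle\sigma^x_j\rangle=1/\sqrt N$ on every site. Mixing it in with weight $O(\delta^K)$ cancels the leading misfit at a negligible cost in fidelity. Lemma~\ref{fit} shows that such a correction always exists.

\subsection{Certification of the estimate}

The algorithm also produces a witness that needs no promise. Let $Q$ belong to the last frame, and let $\ket\Theta=W\bigotimes_j\ket{\Omega_j}$. Since $1-\proj\Theta\le Q$, every state $\varrho$ in the laboratory satisfies
\begin{equation}
\ev{\phi}{\varrho}^2\ge1-\sum_j\tr\big[Q_j(\varrho_{D_j}\otimes\varrho_{D_j}^*)\big]-\sqrt{1-|\langle\Theta|\phi\otimes\phi^*\rangle|^2}.
\end{equation}
The last term is an MPS contraction. Under the hypotheses of Theorem~\ref{thm} the last frame has defect $O(\sqrt\epsilon)$, so the right-hand side is $1-O(\epsilon^{1/4})$ for $\varrho=\rho$. Evaluating this optional certificate requires the reductions to the sets $D_j$, which have logarithmic size. They can be estimated from polynomially many single-site measurements.

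\section{Discussion}

Theorem~\ref{thm} places the reconstruction step of the local scheme of Ref.~\cite{Cramer} on the same footing as its witness bound. Whenever a witness of constant range and gap exists, the state can be found in polynomial time. The theorem also shows that gapped ground states in one dimension can be computed from their marginals in place of their Hamiltonian.

There are limitations. The degree of the running time depends on $d$, $k$ and $\gamma$ and is large, so we do not propose the algorithm as a replacement for heuristics in practice. We prove nothing about the convergence of the thresholding algorithm itself. The critical Ising chain and the W state, which Ref.~\cite{Cramer} treats numerically, are outside our hypotheses. Finally, we do not know whether a certificate that needs no promise can always be computed efficiently from the $k$-site data alone.

\section{Methods}

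\subsection{Conventions and parameters}

The letter $C$ denotes constants that depend only on $d,k,\gamma$ and may change from line to line. We use two known consequences of the gap.

First, there is $\beta\in(0,1/2]$, depending only on $d,k,\gamma$, such that the squared Schmidt coefficients $\lambda_1\ge\lambda_2\ge\dots$ of $\psi$ across any cut obey
\begin{equation}\label{tail}
\sum_{a>R}\lambda_a\le CR^{-2\beta}\qquad(R\ge1).
\end{equation}
This follows from Eq.~(28) of Ref.~\cite{Hastings}, after grouping sites into blocks of $k$; see also Ref.~\cite{AKLV}. Taking $R=\lceil\lambda^{-1/2}\rceil$ gives, for $0<\lambda\le1$,
\begin{equation}\label{tail2}
\sum_{a:\,\lambda_a<\lambda}\lambda_a\le C\lambda^\beta .
\end{equation}
Second, there is $\xi\ge1$, depending only on $d,k,\gamma$, such that operators $M,M'$ with supports at distance at least $s$ obey~\cite{HastingsKoma,NS}
\begin{equation}\label{cluster}
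|\langle MM'\rangle_\psi-\langle M\rangle_\psi\langle M'\rangle_\psi|\le CN^2\|M\|\,\|M'\|\,e^{-s/\xi}.
\end{equation}

We write $\mathsf F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1$ and $\bu=\sqrt{2-2\mathsf F}$ for the Bures distance. By Uhlmann's theorem, $\bu$ is the least distance between purifications. For two given purifications with the same purifying system, it is attained by applying a unitary to that system. The distance $\bu$ is a metric, does not increase under partial traces, and is subadditive on tensor products. It satisfies $\bu(\sigma,\tau)^2\le\|\sigma-\tau\|_1$, and
\begin{equation}\label{lipschitz}
\big|\sqrt{\tr[\Pi\sigma]}-\sqrt{\tr[\Pi\tau]}\big|\le\bu(\sigma,\tau)
\end{equation}
for every projector $\Pi$.

The parameters of the algorithm are
\begin{equation}
\begin{gathered}
\ell=\lceil\alpha\ln(N/\epsilon)\rceil,\qquad r=\lceil8+36/\beta\rceil,\qquad K=3r,\\
\delta_0=\ell^{-\beta/18},\qquad\theta=\delta_0^3,\qquad\lambda=\ell^{-1/3},\qquad\zeta=\min\{\theta,\gamma\epsilon/24\}.
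\end{gathered}
\end{equation}
Here $\alpha$ is a sufficiently large constant, and no constant $C$ depends on it. Since $\ell\ge\alpha$, we may assume that $\ell\ge k$ and that $\delta_0$ is smaller than any prescribed $1/C$. Note that
\begin{equation}\label{params}
\lambda^{\beta/2}=\theta,\qquad\ell\,\delta^{r/2}\le\delta^4\quad\text{for }0<\delta\le\delta_0 .
\end{equation}
We take $c=1/(2\alpha)$. Because $\theta\ge1/\ell$, Eq.~(\ref{promise}) then implies $\nu\le\zeta$.

If $N<10\ell$, the whole Hilbert space has polynomial dimension. In that case we minimize $f$ over all states and go to step (iii). Equation~(\ref{witness}) gives $1-\ev{\psi}{\sigma}\le3\zeta/\gamma\le\epsilon/6$, which is all that step needs. From now on $N\ge10\ell$, so $m=\lfloor N/2\ell\rfloor\ge5$.

\subsection{The two-layer approximation}

The following lemma is a standard use of decoupling. Closely related arguments and circuits appear in Refs.~\cite{BH,Malz}.

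\begin{lemma}\label{structure}
There is a state of the form (\ref{twolayer}) such that $\eta=\|\psi-\tilde\psi\|$ satisfies $4N\eta\le\zeta$.
\end{lemma}

\pf Fix a seam $B_j$, and let $Y$ and $Z$ be the sites to its left and right. Put $R=\lfloor e^{\ell/4\xi}\rfloor\le d^\ell$. Project $Y$ and $Z$ onto the $R$ leading eigenvectors of $\rho_Y$ and $\rho_Z$. By Eq.~(\ref{tail}), this changes each of $\rho_{YZ}$ and $\rho_Y\otimes\rho_Z$ by at most $CR^{-\beta}$ in trace norm. The difference of the two projected operators has at most $R^4$ matrix elements. Each is at most $CN^2e^{-2\ell/\xi}$ by Eq.~(\ref{cluster}). Hence $\rho_{YZ}$ is within trace norm $CN^2e^{-\ell/C}$ of a product of two states of rank at most $d^\ell$.

Purify these two states with the two halves of $B_j$. Uhlmann's theorem gives a unitary $U_j$ on $B_j$ such that $U_j^\dagger\psi$ is within $\eta_0=CNe^{-\ell/C}$ of a unit vector that is a product across the cut between $A_j$ and $A_{j+1}$. No other seam crosses that cut, so $U^\dagger\psi$ has this property for all $j$ at once.

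Thus the cells to the left of $A_j$, and those to its right, are each found in a fixed pure state with probability at least $1-\eta_0^2$. When both events occur, $A_j$ is left in a pure state $\omega_j$. So $A_j$ is found in $\omega_j$ with probability at least $1-2\eta_0^2$. A union bound and a choice of phase give $\eta\le2\sqrt m\,\eta_0$. Since $\zeta\ge\min\{1/N,\gamma\epsilon/24\}$, the claim follows for large $\alpha$.\pfend

We fix this state and write $\tilde\rho=\proj{\tilde\psi}$, so that $\|\rho-\tilde\rho\|_1\le2\eta$. With $\hat U_j=U_j\otimes U_j^*$ and $\hat\omega_j=\omega_j\otimes\omega_j^*$ we have
\[
\Psi=\hat U\hat\omega,\qquad\hat U=\bigotimes_j\hat U_j,\qquad\hat\omega=\bigotimes_j\hat\omega_j .
\]
The commuting projectors
\begin{equation}
P_j=U\big(1-\proj{\omega_j}\big)U^\dagger
\end{equation}
act on the physical sites of $D_j$ and annihilate $\tilde\psi$. They are used only in the analysis.

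The set $D_j$ contains every seam that it meets. Therefore conjugation by $U$, $\hat U$ or $W$ keeps an operator on $D_j$ supported in $D_j\subset A_{j-1}\cup A_j\cup A_{j+1}$. Also, a window that starts in $A_j$ lies in $D_j$.

\subsection{States with few excitations}

In this subsection $F$ is a frame of length $t$. We write $\Omega=W(\Omega_1\otimes\cdots\otimes\Omega_t\otimes\chi)$, where $\chi$ is any unit vector on the remaining sites. The first lemma is a relative bound of the kind used in stability theory~\cite{BravyiHastings}, with an extra term because $\Omega$ need not be an eigenvector.

\begin{lemma}\label{relative}
Let $G=\sum_{j<t}G_j$, where $G_j$ is Hermitian, acts on the doubled $D_j$, and has norm at most $J$. Put $e=\ev{\Omega}{G}$ and $v=\|(G-e)\Omega\|$. Then $G$ changes $Q$ by at most three, and every vector $x$ satisfies
\begin{equation}\label{form}
|\ev{x}{(G-e)}|\le2v\,\|x\|\,\ev{x}{Q}^{1/2}+40J\ev{x}{Q}.
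\end{equation}
In particular, $\|(G-e)\Pi_K\|\le C(v+J)$.
\end{lemma}

\pf After conjugating by $W$ we may assume $W=1$. Each $G_j$ acts on at most three of the first $t$ cells, which proves the first claim. Cell indices below are restricted to $1,\dots,t$.

Put $e_j=\ev{\Omega}{G_j}$ and write
\[
(G_j-e_j)\Omega=\sum_{i=j-1}^{j+1}g_{ij},
\]
where $g_{ij}$ is the component whose leftmost excited cell is $i$. It differs from $\Omega$ only on the cells $i,i+1,i+2$. Let $T_{ij}$ be the rank-one operator $\ket{g_{ij}}\bra\Omega$ on those cells, tensored with the identity elsewhere. Then $\|T_{ij}\|\le J$ and $T_{ij}=Q_iT_{ij}$. Also $T_{ij}\Omega=g_{ij}$ and $T_{ij}^\dagger\Omega=0$.

The operator $T_i=\sum_jT_{ij}$ has norm $\|\sum_jg_{ij}\|$. The vectors $\sum_jg_{ij}$ for different $i$ are orthogonal, so $\sum_i\|T_i\|^2=v^2$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_i\ev{x}{T_i}\Big|\le\sum_i\|Q_ix\|\,\|T_i\|\,\|x\|\le v\,\|x\|\,\ev{x}{Q}^{1/2}.
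\]
The remainder $G_j'=G_j-e_j-\sum_i(T_{ij}+T_{ij}^\dagger)$ is Hermitian and has norm at most $8J$. It acts on the cells $j-1,\dots,j+3$ and annihilates $\Omega$. Hence $\pm G'_j\le8J\sum_{i=j-1}^{j+3}Q_i$. Summing over $j$ proves Eq.~(\ref{form}).

The last claim follows from $(G-e)\Pi_K=\Pi_{K+3}(G-e)\Pi_{K+3}\Pi_K$.\pfend

The next lemma shows that a good frame allows a much better fit.

\begin{lemma}\label{fit}
Suppose that $F$ has defect at most $\delta$, where $0<\delta\le\delta_0$. Then there is a state $\tau$ of the doubled chain, supported in the range of $\Pi_K$, such that
\begin{equation}
\sum_{i\subset\Lambda_t}\|\tau_i-\tilde\rho_i\|_1+\ell\,\big\|\tau-\proj\Psi\big\|_1\le\delta^3 .
\end{equation}
\end{lemma}

\pf \emph{Truncation.} Measure all the $Q_j$ in $\Psi$. Within a residue class of $j$ modulo three the outcomes are independent, because the operators $\hat U^\dagger Q_j\hat U$ act on disjoint sets of cells. Let $n_1,n_2,n_3$ be the numbers of excitations in the three classes. Then $\mathbb E\binom{n_a}{r}\le(\mathbb En_a)^r/r!$ and $\sum_a\mathbb En_a\le\delta$. If $Q\ge K-2$, the largest $n_a$ is at least $r$, and $Q\le3n_a\le3r\binom{n_a}{r}$. The vector $y=(1-\Pi_{K-3})\Psi$ therefore obeys
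\begin{equation}\label{ybound}
\|y\|^2\le\ev{y}{Q}\le3\delta^r .
\end{equation}
The same bounds hold for $z=\Pi_Ky$. Let $\Psi'$ be the normalization of $\Pi_K\Psi$. Then $\|\proj{\Psi'}-\proj\Psi\|_1\le C\delta^{r/2}$.

\emph{Correction against one observable.} Call a window \emph{inner} if it starts in $A_1\cup\dots\cup A_{t-1}$. For Hermitian operators $o_i$ on the inner windows, with $\|o_i\|\le1$, put
\[
G=\sum_{i\ \mathrm{inner}}\big(o_i-\tr[o_i\tilde\rho_i]\big).
\]
Lemma~\ref{relative} applies with $J=4\ell$. Since $\ev{\Psi}{G}=0$ and we may assume $\delta\le1/256$, it gives
\begin{equation}\label{ebound}
|e|\le2v\sqrt\delta+40J\delta\le v/8+J .
\end{equation}
Because $G$ changes $Q$ by at most three, we have $\Pi_{K-3}G(1-\Pi_K)=0$. Expanding $\ev{\Psi}{G}=0$ then yields
\[
\ev{\Psi}{\Pi_KG\Pi_K}=\ev{z}{G}-\ev{y}{G}.
\]
Equations~(\ref{form}), (\ref{ybound}) and (\ref{ebound}) now give
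\begin{equation}\label{trunc}
\ev{\Psi'}{G}\le C_1(v+J)\delta^r
\end{equation}
with a numerical constant $C_1$.

The quantity $v$ may grow with $N$, so this term has to be cancelled. If $v>0$, let $g=(G-e)\Omega/v$. This is a unit vector in the range of $\Pi_3$, orthogonal to $\Omega$. For $x=(4\Omega-g)/\sqrt{17}$, Eq.~(\ref{form}) gives
\[
\ev{x}{(G-e)}=\frac{-8v+\ev{g}{(G-e)}}{17}\le\frac{(2\sqrt3-8)v+120J}{17}\le-\frac v4+8J .
\]
Hence $\ev{x}{G}\le-v/8+9J$. If $v=0$, the same bound holds for $x=\Omega$. Set $p=8C_1\delta^r\le1$, which does not depend on $G$. Then
\begin{equation}
(1-p)\ev{\Psi'}{G}+p\ev{x}{G}\le73\,C_1J\delta^r .
\end{equation}

\emph{Correction against all observables.} For a state $\varsigma$ on the range of $\Pi_K$, put $\tau=(1-p)\proj{\Psi'}+p\varsigma$. The quantity $\tr[G\tau]$ is affine in $\varsigma$ and in $(o_i)$, and both range over compact convex sets. By the minimax theorem, a single $\varsigma$ achieves $\tr[G\tau]\le73\,C_1J\delta^r$ for all $(o_i)$. That is,
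\[
\sum_{i\ \mathrm{inner}}\|\tau_i-\tilde\rho_i\|_1\le C\ell\delta^r .
\]
Moreover $\|\tau-\proj\Psi\|_1\le C\delta^{r/2}$, and at most $12\ell$ windows in $\Lambda_t$ are not inner. By Eq.~(\ref{params}), the total is at most $C\ell\delta^{r/2}\le C\delta^4\le\delta^3$.\pfend

Define $P^{(t)}=\sum_{j\le t+3}P_j$ if $t+4<m$, and $P^{(t)}=\sum_{j\le m}P_j$ otherwise. In both cases $P^{(t)}$ acts on $\Lambda_t$. The next lemma makes no assumption on the defect. This matters because the algorithm cannot tell which frames in its list are good.

\begin{lemma}\label{leak}
If a state $\sigma$ on $S(F)$ has weight at most $w\le1/2$ outside the kernel of $P^{(t)}$, then $\tr[\sigma P^{(t)}]\le C\sqrt w$.
\end{lemma}

\pf Apply Lemma~\ref{relative} to $G=\sum_{j<t}P_j$, with $J=1$. In the state $\Omega$, the projectors $P_i$ and $P_j$ are uncorrelated for $|i-j|\ge3$, and each has variance at most its mean. Hence $v^2\le5e$. Since $P^{(t)}-G$ has at most five terms,
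\[
\|(P^{(t)}-e)\Pi_K\|\le C(\sqrt e+1).
\]
Let $\varphi$ purify $\sigma$. Projecting $(P^{(t)}-e)\varphi$ onto the kernel of $P^{(t)}$ gives $e\sqrt{1-w}\le C(\sqrt e+1)$. Thus $e\le C$ and $\|P^{(t)}\varphi\|\le C$. The vector $P^{(t)}\varphi$ is orthogonal to that kernel, so $\ev{\varphi}{P^{(t)}}\le C\sqrt w$.\pfend

\subsection{Extracting a frame}

\begin{lemma}\label{extract}
Let $F$ have length $t$. Put $t'=t+1$ if $t+4<m$, and $t'=m$ otherwise. From a state $\sigma$ on $S(F)$ one can compute, in polynomial time, a frame of length $t'$ with defect at most $C\tr[\sigma P^{(t)}]$.
\end{lemma}

\pf For $j\le t'$ let $I_j=D_j\cup D_{j+1}$, with $I_m=D_m$. Factors with indices out of range are omitted below.

\emph{Local purifications.} The set $I_j$ meets only the cells $j-1,\dots,j+2$ and contains every seam that it meets. So every state in the joint kernel of $P_{j-1},\dots,P_{j+2}$ has reduction $\tilde\rho_{I_j}$. These projectors all occur in $P^{(t)}$. Projecting a purification of $\sigma$ onto their joint kernel shows that
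\[
\mathsf F(\sigma_{I_j},\tilde\rho_{I_j})^2\ge1-\sum_{i=j-1}^{j+2}\tr[\sigma P_i].
\]
Let $\Phi'_j$ and $\Phi_j$ be the canonical purifications of $\sigma_{I_j}$ and $\tilde\rho_{I_j}$. These are the vectorized square roots, regarded as unit vectors on the doubled $I_j$. Put $s_j=\|\Phi_j'-\Phi_j\|$ and $s_0=0$. For any two states, H\"older's inequality gives
\[
\mathsf F(\sigma,\tau)\le\|\sigma^{1/4}\|_4\,\|\sigma^{1/4}\tau^{1/4}\|_2\,\|\tau^{1/4}\|_4=\big(\tr[\sqrt\sigma\sqrt\tau]\big)^{1/2}.
\]
Hence $s_j^2\le2-2\mathsf F(\sigma_{I_j},\tilde\rho_{I_j})^2$, and
\begin{equation}\label{sumS}
\sum_{j\le t'}s_j^2\le8\tr[\sigma P^{(t)}].
\end{equation}
The algorithm can compute $\Phi_j'$. The unknown vector has the form
\begin{equation}\label{Phi}
\Phi_j=\hat U_{j-1}\hat U_j\hat U_{j+1}\big(\chi^-\otimes\hat\omega_j\otimes\hat\omega_{j+1}\otimes\chi^+\big),
\end{equation}
where $\chi^-$ and $\chi^+$ are unit vectors on the parts of $I_j$ in $A_{j-1}$ and $A_{j+2}$.

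\emph{The unitaries.} In this step and the next, all sets and reductions include the mirror qudits. Let $j<m$. Split $I_j$, from left to right, into $Y$, the two halves $B^-$ and $B^+$ of $B_j$, and $Z$. By Eq.~(\ref{Phi}), $\Phi_j=\hat U_j(a_0\otimes b_0)$ with $a_0$ on $YB^-$ and $b_0$ on $B^+Z$.

Truncate the reduction of $\Phi'_j$ to $Y$ to its $d^{2\ell}$ largest eigenvalues, normalize it, and purify it to a vector $a$ on $YB^-$. The truncation is a closest state of rank at most $d^{2\ell}$ in Bures distance. The reduction of $a_0$ to $Y$ is a competitor at distance at most $s_j$. So the reductions of $a$ and $a_0$ to $Y$ are within $2s_j$, and a unitary on $B^-$ takes $a$ to within $2s_j$ of $a_0$. Construct $b$ on $B^+Z$ in the same way.

It follows that some unitary on $B_j$ takes $a\otimes b$ to within $5s_j$ of $\Phi'_j$. Let $W_j$ be a unitary on $B_j$ that minimizes $\|\Phi_j'-W_j(a\otimes b)\|$. It is found by a polar decomposition, and it satisfies
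\begin{equation}\label{six}
\|W_j^\dagger\Phi_j-a\otimes b\|\le6s_j .
\end{equation}

\emph{Their action on the target.} Put $T_j=W_j^\dagger\hat U_j$ and $T_0=T_m=1$. By Eq.~(\ref{Phi}), the vectors $W_j^\dagger\Phi_j$ and $T_j(\hat\omega_j\otimes\hat\omega_{j+1})$ have the same Schmidt coefficients across the cut between $A_j$ and $A_{j+1}$. By Eq.~(\ref{six}), the second vector is therefore within $6s_j$ of a product $a'\otimes b'$ of unit vectors on these two cells.

Since $T_j$ acts only on $B_j$, the reductions of $a'$ and $\hat\omega_j$ to $A_j\setminus B_j$ are within Bures distance $6s_j$. So a unitary on $B^-$ takes $\hat\omega_j$ to within $6s_j$ of $a'$. Likewise, a unitary on $B^+$ takes $\hat\omega_{j+1}$ to within $6s_j$ of $b'$. The tensor product $V_j$ of these two unitaries satisfies
\[
\|(T_j-V_j)\hat\omega\|\le18s_j .
\]
Put $V_0=V_m=1$. Different seams are disjoint, so for all $j\le t'$,
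\[
\|T_{j-1}T_j\hat\omega-V_{j-1}V_j\hat\omega\|\le18(s_{j-1}+s_j).
\]
Let $\kappa_j$ be the reduction of $W^\dagger\Psi$ to $A_j$. It equals the reduction of $T_{j-1}T_j\hat\omega$. The reduction of $V_{j-1}V_j\hat\omega$ to $A_j$ is pure. Hence $\kappa_j$ is within Bures distance $18(s_{j-1}+s_j)$ of a pure state.

\emph{The vectors.} The state $\kappa_j$ is obtained from $\tilde\rho_{D_j}\otimes\tilde\rho_{D_j}^*$ by applying $W_{j-1}^\dagger W_j^\dagger$ and tracing down to the doubled $A_j$. Compute $\kappa'_j$ in the same way from $\sigma_{D_j}\otimes\sigma_{D_j}^*$, and let $\Omega_j$ be a leading eigenvector of $\kappa_j'$. Since $D_j\subset I_j$, we have $\bu(\kappa_j,\kappa_j')\le2s_j$. Equation~(\ref{lipschitz}) and the optimality of $\Omega_j$ give
\[
\sqrt{1-\ev{\Omega_j}{\kappa_j}}\le\sqrt{1-\ev{\Omega_j}{\kappa'_j}}+2s_j\le18(s_{j-1}+s_j)+4s_j .
\]
The defect of the new frame is $\sum_j(1-\ev{\Omega_j}{\kappa_j})$, so Eq.~(\ref{sumS}) completes the proof.\pfend

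\subsection{Boundary conditions}

The next lemma adapts the gluing lemma of Ref.~\cite{LVV}. We keep only the large Schmidt coefficients, which bounds the effective boundary Hamiltonian and allows a coarse net. Ways of avoiding a net of spacing $1/N$ also appear in Refs.~\cite{Huang,ChubbFlammia}. Only physical sites occur in this subsection.

\begin{lemma}\label{glue}
Let $t+4<m$. There are a channel $\mathcal C$ from the complement of $\Lambda_t$ to the register $\mathbb C^q$, and a channel $\mathcal D$ in the opposite direction, with the following property. If $X_\star=\mathcal C(\rho)_\partial$, then every state $\sigma$ on $\Lambda_t$ and the register satisfies
\begin{equation}
1-\ev{\psi}{\mathcal D(\sigma)}\le C\Big(\theta+\sum_{i\subset\Lambda_t}\|\sigma_i-\rho_i\|_1+\lambda^{-1}\|\sigma_\partial-X_\star\|_1\Big).
\end{equation}
\end{lemma}

\pf Write $H=H_L+H_\times+H_R$, where $H_\times$ contains the $k-1$ terms that cross the end of $\Lambda_t$. Let $E_R$ and $g$ be the ground energy and a ground state of $H_R$. Comparing the energies of $\rho$ and $\rho_{\Lambda_t}\otimes\proj g$ gives
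\begin{equation}\label{HR}
\ev{\psi}{(H_R-E_R)}\le2k .
\end{equation}
Let $\ket{u_a}$ be the right Schmidt vectors with $\lambda_a\ge\lambda$. There are at most $q-1$ of them. Put $V=\sum_a\ket a\bra{u_a}$ with $a\ge1$, and define
\begin{align*}
\mathcal C(M)&=VMV^\dagger+\tr[(1-V^\dagger V)M]\,\proj0,\\
\mathcal D(M)&=V^\dagger MV+\tr[(1-VV^\dagger)M]\,\proj g .
\end{align*}
The channel $\mathcal{DC}$ measures the projector $V^\dagger V$ and, upon failure, replaces the right part by $g$. This leaves $\langle H_L\rangle$ unchanged. It does not increase $\langle H_R\rangle$ in $\rho$, because $V^\dagger V$ commutes with the reduction of $\rho$ to the right part. By Eqs.~(\ref{tail2}) and (\ref{params}) it changes $\rho$ by at most $C\theta$ in trace norm, which controls $\langle H_\times\rangle$. Hence
\[
\tr[H\,\mathcal{DC}(\rho)]\le E_0+C\theta .
\]
By Eq.~(\ref{HR}), the positive operator $\mathcal D^\dagger(H_R-E_R)=V(H_R-E_R)V^\dagger$ has trace at most $2k/\lambda$. So $H_{\rm eff}=\mathcal D^\dagger(H_\times+H_R-E_R)$ has norm at most $3k/\lambda$. Finally,
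\[
\tr[H\mathcal D(\sigma)]-\tr[H\,\mathcal{DC}(\rho)]=\sum_{i\subset\Lambda_t}\tr[h_i(\sigma_i-\rho_i)]+\tr[H_{\rm eff}(\sigma_\partial-X_\star)].
\]
The first inequality in Eq.~(\ref{witness}) completes the proof.\pfend

\subsection{Proof of Theorem~\ref{thm}}

\emph{Sweep.} We claim that each list $\mathcal L_t$ contains a frame with defect at most $\delta_0$. This is true for $t=0$. Suppose that $F\in\mathcal L_t$ is such a frame, with $t\le m-5$. Choose $X\in\mathcal N$ within $\lambda\theta$ of $X_\star$.

Take $\tau$ from Lemma~\ref{fit} with $\delta=\delta_0$. Apply $\mathcal C$ to the physical sites outside $\Lambda_t$ and discard their mirrors. The result is a state on $S(F)\otimes\mathbb C^q$. Since $\lambda^{-1}\le\ell$, its value of $f_X$ is at most
\[
\theta+2\eta(N+\ell)+\nu+\theta\le4\theta .
\]
The state $\sigma$ chosen for this $X$ may come from a different frame of the list, but it has $f_X(\sigma)\le5\theta$. We apply Lemma~\ref{glue} to $\sigma$ with its mirrors traced out. It shows that $\mathcal D(\sigma)$ has fidelity at least $1-C\theta$ with $\psi$, and hence with $\tilde\psi$.

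The operator $P^{(t)}$ annihilates $\tilde\psi$ and acts on $\Lambda_t$, which $\mathcal D$ does not touch. So $\sigma$ has weight at most $C\theta$ outside its kernel. By Lemmas~\ref{leak} and~\ref{extract}, the frame added to $\mathcal L_{t+1}$ has defect at most $C\sqrt\theta=C\delta_0^{3/2}\le\delta_0$. This proves the claim.

\emph{Refinement.} Number the rounds by $s=0,1,\dots$ and put $\delta_s=\max\{2^{-s}\delta_0,\zeta^{1/3}\}\le\delta_0$. Suppose that in round $s$ the list contains a frame with defect at most $\delta_s$. This holds for $s=0$ by the claim. By Lemma~\ref{fit}, the chosen state has
\[
f(\sigma)\le\delta_s^3+2N\eta+\nu+\zeta/2\le\delta_s^3+2\zeta .
\]
Let $\sigma_{\rm ph}$ be its reduction to the physical chain. Equation~(\ref{witness}) gives
\begin{equation}\label{round}
1-\ev{\psi}{\sigma_{\rm ph}}\le\frac{\delta_s^3+3\zeta}{\gamma}\le\frac{4\delta_s^3}{\gamma}.
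\end{equation}
So $\sigma$ has weight at most $C\delta_s^3$ outside the kernel of $P^{(t)}$. By Lemmas~\ref{leak} and~\ref{extract}, the next frame has defect at most $C\delta_s^{3/2}\le\delta_s/2\le\delta_{s+1}$. In the last round $\delta_s^3=\zeta$, and Eq.~(\ref{round}) gives
\[
w:=1-\ev{\psi}{\sigma_{\rm ph}}\le\epsilon/6 .
\]

\emph{Output.} Decompose $\sigma$ into eigenvectors, and expand the mirror sites in the computational basis. This writes $\sigma_{\rm ph}=\sum_yp_y\proj{\phi_y}$, where $y$ consists of an eigenvector index and a string of mirror values. The average of $\ev{\phi_y}{\sigma_{\rm ph}}$ is $\tr[\sigma_{\rm ph}^2]\ge(1-w)^2$. Fix the entries of $y$ one at a time, each time maximizing the conditional average. This yields a vector $\phi=\phi_y$ with $\ev{\phi}{\sigma_{\rm ph}}\ge1-2w$. Therefore
\[
1+|\langle\phi|\psi\rangle|=\big\|\proj\phi+\proj\psi\big\|\ge\ev{\phi}{\sigma_{\rm ph}}+\ev{\psi}{\sigma_{\rm ph}}\ge2-3w .
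\]
It follows that $|\langle\phi|\psi\rangle|^2\ge1-6w\ge1-\epsilon$.

\emph{Running time.} Recall that $d^\ell=\mathrm{poly}(N,1/\epsilon)$. The matrices in $\mathcal N$ have $O(\lambda^{-2})=O(\ell^{2/3})$ entries, and a grid of spacing $1/\mathrm{poly}(\ell)$ suffices for them. Hence
\[
|\mathcal N|\le\exp\big(O(\ell^{2/3}\ln\ell)\big)\le e^{O(\ell)}.
\]
Each list has at most $|\mathcal N|$ members, and there are $O(N+\ln(1/\epsilon))$ rounds in all.

A search space has dimension at most $(1+md^{8\ell})^Kd^{O(\ell)}$. It has an orthonormal basis obtained by applying $W$ to products of vectors on cells. Each basis vector is an MPS of bond dimension $d^{O(\ell)}$. So every vector in the space, and every $\phi_y$, is an MPS of polynomial bond dimension. Reductions to $O(\ell)$ adjacent sites and the conditional averages above are computed by contractions of polynomial size. For a fixed frame, minimizing $f_X$ or $f$ to accuracy $\zeta/2$ is a semidefinite program over density matrices of polynomial dimension. Lemma~\ref{extract} uses only spectral and polar decompositions of matrices of polynomial size.

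Polynomially many bits of precision suffice. We use the truncations, the unitaries $W_j$ and the vectors $\Omega_j$ only through the values they achieve in their optimization problems. Errors of size $(\zeta/N)^{C}$ in those values, for a large enough $C$, are absorbed in the bound on the new defect. They do not accumulate, because each round recomputes the entire frame. This completes the proof of Theorem~\ref{thm}.\hfill$\square$

\end{document}
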